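\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disc}{\mathrm{disc}}

\title{On Localized Discrepancy and the Robust Shattering Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust shattering dimension bounds the sample complexity of adversarially robust PAC learning from below, and it has been conjectured to bound it from above as well. We settle this question with a discrepancy that is localized to the hypotheses fitting the sample. First, we refute the conjecture. For balls of any norm on $\mathbb{R}^p$, there is a class of robust shattering dimension one on which no learner beats a coin flip, whatever the sample size. Next, we find the sharp correction. If every perturbation set meets at most $\Delta$ perturbation sets, the largest minimax robust error over classes of robust shattering dimension $s$ is $\Theta(\min\{1,s\log(2\Delta)/n\})$ with $n$ examples. The upper bound needs no assumption on the VC dimension. Finally, we obtain the sharp rate against attacks that flip a bounded number of bits, and upper bounds for agnostic and multiclass learning.
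\end{abstract}

\section{Introduction}

In classical PAC learning, the size of the largest shattered set determines how many examples are needed. In adversarially robust learning, a test point $x$ may be replaced by any point of a perturbation set $\U(x)$, and ordinary shattering no longer gives the answer. A finite VC dimension is sufficient \cite{MHS19}, even with sample complexity linear in that dimension \cite{Mon26} (see also \cite{HS26}), but it is not necessary.

Montasser, Hanneke and Srebro \cite{MHS19} therefore introduced the \emph{robust shattering dimension} $s$ and proved that $\Omega(s/\epsilon)$ examples are needed for robust error $\epsilon$. They asked whether $s$ also gives an upper bound. They later characterized learnability by orientations of a global one-inclusion graph, and conjectured that the much simpler quantity $s$ is equivalent \cite{MHS22}. The question is also recorded as open by Attias, Hanneke and Mansour \cite{AHM22}. To our knowledge, the literature contains neither a counterexample nor an upper bound of order $s$ times a factor that depends on $\U$ alone.

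Our approach resembles an idea from domain adaptation. Zhang \textit{et al.} \cite{ZLWJ20} restrict the discrepancy between two domains to hypotheses of small source error, and show that a small localized discrepancy leads to faster rates. In robust learning the clean examples are the source and their perturbations are the target. We measure how much the hypotheses that fit the clean sample still conflict on perturbed points. The robust shattering dimension turns out to control any pairing of conflicting examples that is chosen \emph{before} the sample is drawn. The minimax error depends on the pairing chosen \emph{after} localization. New pairings can keep appearing forever, which refutes the conjecture. When perturbation sets have bounded overlap, repeated localization exhausts them after logarithmically many steps.

Our contributions are the following.
\begin{itemize}
\item We construct a class with $s=1$ whose minimax robust error is $1/2$ at every sample size (Theorem~\ref{thm:counter}). The perturbation sets may be intervals of the real line, or balls of any norm in any finite dimension.
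\item We prove that the minimax robust error is $O(s\log(2\Delta)/n)$ on every countable instance space, where $\Delta$ is the overlap of the perturbation sets (Theorem~\ref{thm:upper}). This is optimal up to a universal constant for all $s$, $\Delta$ and $n$ (Theorem~\ref{thm:lower}).
\item We show that against $r$ bit flips on $\{0,1\}^p$, the conjectured rate $s/n$ is off by a factor of exactly $\Theta(r\log(p/r))$ in the worst case (Theorem~\ref{thm:hamming}).
\end{itemize}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:disc} defines the localized discrepancy. Section~\ref{sec:compare} compares it with the robust shattering dimension and gives the counterexample. Section~\ref{sec:bounds} contains the sharp bounds and Section~\ref{sec:ext} their consequences. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ be the instance space, $\Y=\{0,1\}$ and $\Z=\X\times\Y$. Each instance $x$ has a perturbation set $\U(x)\subseteq\X$ containing $x$. The \emph{overlap} of $\U$ is
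\[
\sup_{x\in\X}\,\bigl|\{x'\in\X:\U(x)\cap\U(x')\neq\emptyset\}\bigr|\ \ge 1 .
\]
For a classifier $f:\X\to\Y$ and a distribution $P$ on $\Z$, put
\[
I(f)=\{(x,y): f(z)=y\text{ for all }z\in\U(x)\},\qquad \err_P(f)=P(\Z\setminus I(f)).
\]
We call $P$ \emph{realizable} by a class $\Hc$ if $\inf_{h\in\Hc}\err_P(h)=0$. A learner $A$ maps samples to classifiers, and may be randomized and improper. The \emph{minimax robust error} is
\[
R_n(\Hc,\U)=\inf_A\ \sup_{P\text{ realizable}}\ \E_{S\sim P^n}\,\err_P(A(S)).
\]
The class is robustly PAC learnable exactly when $R_n\to0$. Our upper bounds are stated for countable $\X$ and our lower bounds use finitely supported distributions, so measurability plays no role.

Two examples $(x,y)$ and $(x',y')$ \emph{conflict} if $y\ne y'$ and $\U(x)\cap\U(x')\ne\emptyset$. This defines the \emph{conflict graph} $G$ on $\Z$, whose degrees are at most the overlap. Each $I(f)$ is an independent set of $G$. Conversely, each independent set $J$ is contained in some $I(f)$: give the label $y$ to all of $\U(x)$ for every $(x,y)\in J$, and label other points arbitrarily. For an edge $e$, write $e^0$ and $e^1$ for its endpoints with labels $0$ and $1$.

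\begin{definition}[\textbf{Robust Shattering Dimension} \cite{MHS19}]\label{def:rs}
Edges $e_1,\dots,e_k$ of $G$ are \emph{shattered} if for every $\sigma\in\{0,1\}^k$ there is $h\in\Hc$ with $e_i^{\sigma_i}\in I(h)$ for all $i$. The robust shattering dimension $s=s(\Hc,\U)$ is the largest such $k$.
\end{definition}

Each $h$ induces a partial function $\bar h$ on edges: $\bar h(e)=i$ if $e^i\in I(h)$, and $\bar h(e)$ is undefined if neither endpoint is in $I(h)$. Thus $s$ is the VC dimension of the partial class $\{\bar h:h\in\Hc\}$. We use the guarantee of the one-inclusion predictor for such classes.

\begin{lemma}[\cite{HLW94,AHHM21}]\label{lem:oig}
For a class of partial binary functions of VC dimension $s$ and any $k\ge0$, there is a rule mapping $k$ labeled points to a total function $g$ with the following property. If the points are i.i.d.\ from a finitely supported distribution $D$, and one member of the class is defined and correct on the support of $D$, then the expected error of $g$ under $D$ is at most $s/(k+1)$.
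\end{lemma}

\section{Localized Discrepancy for Robust Learning}\label{sec:disc}

Given a sample $S$, the localized hypothesis space is $\Hc_S=\{h\in\Hc:S\subseteq I(h)\}$. It is the empirical localized space of \cite{ZLWJ20} at radius zero, for the robust loss. Two members of $\Hc_S$ agree on the source data, but they may be robustly correct on conflicting examples. The learner must then give up one of these examples. We weigh such conflicts with a prior.

\begin{definition}[\textbf{Localized Discrepancy}]
For a finitely supported probability vector $w$ on $\Z$, let
\[
\disc(w)=\min\{w(C): C\text{ is a vertex cover of }G\}.
\]
A \emph{prior} $\pi$ is a distribution over finitely many finitely supported realizable distributions. Draw $P\sim\pi$, then an i.i.d.\ sequence from $P$, and let $S_t$ be its first $t$ terms. Put
\[
w_t(v)=\E[P(v)\mid S_t],\qquad v\in\Z .
\]
The \emph{localized discrepancy} after $t$ examples is $\disc(w_t)$.
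\end{definition}

Only distributions realized by members of $\Hc_{S_t}$ contribute to $w_t$. The sequence $(w_t)$ is a martingale and $\disc$ is a minimum of linear functions. By Jensen's inequality, $\E\,\disc(w_t)$ is therefore nonincreasing in $t$. It describes the minimax error exactly.

\begin{theorem}[\textbf{Error Identity}]\label{thm:identity}
For every prior, $R_n(\Hc,\U)\ge\E\,\disc(w_n)$. If $\X$ is countable, then
\[
R_n(\Hc,\U)=\sup_\pi\ \E\,\disc(w_n).
\]
\end{theorem}

\begin{remark}
The ingredients of this identity are standard. The link between optimal robust error and matchings of conflicting examples appears in \cite{BCM19,PJ20}, and the supremum over priors is a Bayesian counterpart of the orientation problem in \cite{MHS22}. Our work lies in determining how $\disc(w_t)$ evolves.
\end{remark}

\section{Comparison with the Robust Shattering Dimension}\label{sec:compare}

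\subsection{Conflicts Chosen in Advance}

A \emph{routing} assigns a number $\kappa(v,e)\ge0$ to each edge $e$ and endpoint $v\in e$, so that $\sum_{e\ni v}\kappa(v,e)\le1$ for every $v$. We read it as a randomized choice of one conflict for each example.

\begin{lemma}[\textbf{Fixed Routings}]\label{lem:routing}
Fix a prior, integers $t,k\ge0$, and a routing $\kappa$ that may depend on $S_t$. Then
\[
\E\Bigl[\sum_e\ \min_{v\in e}\ \kappa(v,e)\,w_{t+k}(v)\ \Big|\ S_t\Bigr]\le\frac{s}{k+1}.
\]
\end{lemma}

In particular, any matching $M$ of $G$ that is fixed in advance satisfies
\[
\E\sum_{uv\in M}\min\{w_n(u),w_n(v)\}\le \frac{s}{n+1}.
\]
This is the conjectured rate. However, the lemma says nothing about a matching chosen after seeing $S_n$.

\subsection{Conflicts Chosen after Localization}

Our construction needs little from the perturbation sets.

\begin{definition}[\textbf{Cluster System}]
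A cluster system is a family of disjoint finite sets $A_c\subseteq\X$, called clusters, such that:
\begin{enumerate}
\item[(i)] for each $c$, some point $z_c$ lies in $\U(x)$ for all $x\in A_c$;
\item[(ii)] $\U(x)\cap\U(x')=\emptyset$ whenever $x$ and $x'$ lie in different clusters;
\item[(iii)] for every finite set $J$ of examples whose instances lie in distinct clusters, there is a classifier $f_J$ with $I(f_J)=J$.
\end{enumerate}
\end{definition}

The following examples are verified in Appendix~\ref{app:examples}.

\begin{example}[\textbf{Stars}]\label{ex:stars}
Let $\X$ be the vertex set of a disjoint union of finite stars, each with at least two leaves. Let $\U(x)$ consist of $x$ and its neighbors. The leaf sets of the stars form a cluster system. If each star has $2^m$ leaves, the overlap is $2^m+1$.
\end{example}

\begin{example}[\textbf{Norm Balls}]\label{ex:norm}
Let $\X=\mathbb{R}^p$ with $p\ge1$, and let $\U(x)$ be the closed unit ball around $x$ in any norm. There is a cluster system with countably many clusters of any prescribed finite sizes.
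\end{example}

\begin{example}[\textbf{Bit Flips}]\label{ex:hamming}
Let $\X=\{0,1\}^p$, and let $\U(x)$ be the Hamming ball of radius $r$, where $1\le r\le p/32$. There is a cluster system with at least $\exp(p/8)$ clusters, each of size at least $(p/r)^r$.
\end{example}

A \emph{block of order $m$} consists of $m$ clusters, indexed by $j\in[m]$, each with at least $2^m$ points. In cluster $j$ we name $2^m$ distinct points $x_j(y,a)$, where $y\in\{0,1\}$ and $a\in\{0,1\}^{[m]\setminus\{j\}}$. Let $\Omega_m$ be the set of bit arrays $\omega=((y_j)_j,(b_{ij})_{i\ne j})$ such that
\begin{equation}\label{eq:box}
b_{ij}\oplus b_{ji}=y_iy_j\qquad\text{for all } i\ne j .
\end{equation}
Each $\omega\in\Omega_m$ selects one example in every cluster:
\[
J_\omega=\Bigl\{\bigl(x_j(y_j,(b_{ji})_{i\ne j}),\ y_j\bigr): j\in[m]\Bigr\}.
\]
For a single pair $\{i,j\}$, relation \eqref{eq:box} is the winning condition of the CHSH game \cite{CHSH69}, and its uniformly random solution is the Popescu--Rohrlich box \cite{PR94}. The next lemma restates two well-known properties of that box: it has no local explanation, and it transmits no signal.

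\begin{lemma}[\textbf{Blocks}]\label{lem:block}
In a block of order $m$ the following hold.
\begin{enumerate}
\item[(a)] There are no two edges $e,e'$ such that each of the four sets $\{e^y,e'^{\,y'}\}$, $y,y'\in\{0,1\}$, is contained in some $J_\omega$.
\item[(b)] For every $j$ there is an involution of $\Omega_m$ that flips $y_j$ and preserves the selected examples in all clusters other than $j$.
\end{enumerate}
\end{lemma}

\begin{theorem}[\textbf{Dimension One Does Not Suffice}]\label{thm:counter}
Let $\X=\mathbb{R}^p$ with $p\ge1$, and let $\U$ be given by the closed unit balls of any norm. There is a countable class $\Hc$ such that
\[
s(\Hc,\U)=1\qquad\text{and}\qquad R_n(\Hc,\U)=\tfrac12\quad\text{for every }n .
\]
The same holds on a countable union of finite stars.
\end{theorem}

The class uses one block of each order. By part (b), every unseen example has a conflicting partner that is equally likely given the other selected examples. That partner depends on the labels in all other clusters. It is therefore not available to a matching fixed in advance, and by part (a) it does not contribute to shattering.

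\section{Sharp Generalization Bounds with Localized Discrepancy}\label{sec:bounds}

\subsection{Upper Bound by Repeated Localization}

The counterexample uses clusters of unbounded size. We now show that this is necessary, and that the price of overlap is only logarithmic.

\begin{theorem}[\textbf{Generalization Bound with the Robust Shattering Dimension}]\label{thm:upper}
Let $\X$ be countable and let $\U$ have overlap at most $\Delta$. For every class $\Hc$ with robust shattering dimension $s$ and every $n\ge1$,
\[
R_n(\Hc,\U)\le 1088\,\frac{s\,(1+2\ln\Delta)}{n}.
\]
\end{theorem}

The proof splits the sample into batches. Before each batch it chooses a routing from the current localized weights, and Lemma~\ref{lem:routing} shows that the batch resolves the routed conflicts. Other conflicts may replace them, so $\disc$ itself need not decrease. We track a smoothed version that also accounts for these replacements.

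Fix a prior. Let $V$ be the finite union of the supports of its distributions, and let $E$ be the set of edges of $G$ inside $V$.

\begin{definition}[\textbf{Smoothed Discrepancy}]
Put $\varphi(a,b)=\min\{\sqrt{ab},\,\Delta a,\,\Delta b\}$. For a probability vector $w$ on $V$ and $\lambda\in[0,\infty)^V$, let
\[
F(w,\lambda)=\sum_{v\in V}\lambda_v\,w(v)+\sum_{uv\in E}\exp(-\lambda_u-\lambda_v)\,\varphi(w(u),w(v)),
\qquad
\Psi(w)=\min_\lambda F(w,\lambda).
\]
\end{definition}

The minimum is attained, since $F$ does not depend on $\lambda_v$ when $w(v)=0$ and is coercive in the other coordinates. The form of $F$ is modeled on the dual of an entropy-regularized matching problem, as in \cite{Cut13}.

\begin{lemma}[\textbf{Comparison}]\label{lem:compare}
We have $0\le\Psi(w)\le(1+2\ln\Delta)\,\disc(w)$. Moreover, let $\lambda$ be a minimizer and put $\mu_{uv}=\exp(-\lambda_u-\lambda_v)\,\varphi(w(u),w(v))$. Then
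\[
\sum_{e\ni v}\mu_e\le w(v)\ \text{ for all }v\in V,\qquad\text{and}\qquad \disc(w)\le2\sum_{e\in E}\mu_e .
\]
\end{lemma}

\begin{lemma}[\textbf{One Localization Step}]\label{lem:step}
For all $t,k\ge0$,
\[
\E[\Psi(w_{t+k})\mid S_t]\le\Psi(w_t)-\frac14\disc(w_t)+\frac{2s}{k+1}.
\]
\end{lemma}

Together the lemmas show that $O(1+\ln\Delta)$ batches shrink the expected localized discrepancy by a constant factor, up to the estimation term $s/(k+1)$. The potential is bounded by a multiple of the \emph{current} discrepancy. This gives the rate $1/n$ with no factor $\log n$.

\subsection{Matching Lower Bound}

Independent blocks give a quantitative form of Theorem~\ref{thm:counter}.

\begin{proposition}\label{prop:product}
Let $s,m\ge1$. Suppose $\U$ has a cluster system with at least $sm+1$ clusters of size at least $2^m$. Then there is a finite class $\Hc$ with $s(\Hc,\U)=s$ and $R_n(\Hc,\U)\ge\frac1{11}\min\{1,sm/n\}$ for all $n\ge1$.
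\end{proposition}

\begin{theorem}[\textbf{Optimality}]\label{thm:lower}
For all integers $s,\Delta\ge1$ there are a finite space $\X$, perturbation sets $\U$ of overlap at most $\Delta$, and a class $\Hc$ with $s(\Hc,\U)=s$, such that for all $n\ge1$,
\[
R_n(\Hc,\U)\ge\frac1{44}\min\Bigl\{1,\ \frac{s\,(1+2\ln\Delta)}{n}\Bigr\}.
\]
\end{theorem}

This is a worst-case statement. For an individual class, the sample complexity at constant confidence lies between the order $s/\epsilon$ of \cite{MHS19} and the order $s\log(2\Delta)/\epsilon$ of Theorem~\ref{thm:upper}. In particular, the conjecture is true when the overlap is bounded by a constant.

\section{Bit Flips, Label Noise and Multiple Labels}\label{sec:ext}

The logarithm of the overlap is also the exact worst-case cost for a standard attack model.

\begin{theorem}[\textbf{Sharp Rate against Bit Flips}]\label{thm:hamming}
Let $\U$ be given by Hamming balls of radius $r$ in $\{0,1\}^p$. If $1\le r\le p/32$ and $1\le s\le\exp(p/8)/p$, then, with universal constants,
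\[
\max_{\Hc:\ s(\Hc,\U)\le s}R_n(\Hc,\U)=\Theta\Bigl(\min\Bigl\{1,\ \frac{s\,r\log(p/r)}{n}\Bigr\}\Bigr).
\]
\end{theorem}

The upper bound extends in two further directions. We do not claim that either extension is tight.

\begin{corollary}[\textbf{Agnostic Learning}]\label{cor:agnostic}
In the setting of Theorem~\ref{thm:upper}, let $s\ge1$ and $d=s(1+2\ln\Delta)$. For $\epsilon,\delta\in(0,\frac12)$ there is a learner that uses
\[
O\Bigl(\frac{d\log^2(d/\epsilon)+\log(1/\delta)}{\epsilon^2}\Bigr)
\]
examples from an arbitrary distribution $P$ and, with probability at least $1-\delta$, returns $f$ with $\err_P(f)\le\inf_{h\in\Hc}\err_P(h)+\epsilon$.
\end{corollary}

For $K\ge2$ labels, define conflicts as before, name the two endpoints of each edge $e^0,e^1$ arbitrarily, and keep Definition~\ref{def:rs}. When $\U(x)=\{x\}$, this is the Natarajan dimension.

\begin{corollary}[\textbf{Multiclass Learning}]\label{cor:multi}
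For countable $\X$, $K$ labels and overlap at most $\Delta$,
\[
R_n(\Hc,\U)\le1088\,\frac{s\,\bigl(1+2\ln((K-1)\Delta)\bigr)}{n}.
\]
\end{corollary}

\section{Related Work}

\paragraph{Theory for Robust Learning}
Early guarantees relied on uniform convergence of the robust loss \cite{CBM18,AKM22}. Improper learners for all VC classes were given in \cite{MHS19}, and their rates were improved in \cite{Mon26,HS26}. These results do not imply Theorem~\ref{thm:upper}. For instance, partition $\X$ into infinitely many pairs, let $\U(x)$ be the pair of $x$, and take all classifiers that are nonconstant on every pair. Then $s=0$ and $\Delta=2$, while the VC dimension is infinite. A relaxed shattering dimension gives upper bounds in a transductive model with a weaker benchmark \cite{MHS22t}, and a smaller dimension governs the number of labels in realizable semi-supervised learning \cite{AHM22}. The graph dimension of \cite{MHS22} characterizes learnability, so by Theorem~\ref{thm:counter} it can be infinite when $s=1$.

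The closest phenomenon we know is the theorem of Brukhim \textit{et al.} \cite{BCDMY22} that Natarajan dimension one does not imply multiclass learnability. Their construction must exclude squares formed by arbitrary pairs of labels, and it relies on hyperbolic pseudo-manifolds. We only have to exclude squares formed by conflicting pairs, for which the parity relation \eqref{eq:box} is enough.

\paragraph{Theory for Discrepancies}
Class-dependent discrepancies were developed for domain adaptation in \cite{BD10,MMR09}. Localization by source error is due to \cite{ZLWJ20}, and efficient tests for localized discrepancy are studied in \cite{CKKSV24}. Our discrepancy has a different form because the target is chosen by an adversary, and we localize again after every batch.

\section{Conclusion}

The robust shattering dimension controls conflicts that are fixed in advance, while the minimax error depends on those that remain after localization. As a result the dimension does not characterize robust learnability. It determines the realizable sample complexity up to a factor logarithmic in the overlap, and this factor cannot be improved. Our learner comes from a minimax argument and is not efficient. An explicit learner and the sharp agnostic rate are left open.

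\appendix

\section{Proofs for the Localized Discrepancy}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Given $S_n$, the conditional expected error of a classifier $f$ is $w_n(\Z\setminus I(f))$. Each $I(f)$ is independent and each independent set lies in some $I(f)$. Hence the minimum over $f$ is $\disc(w_n)$, and the least risk of a learner, averaged over $\pi$, is $\E\,\disc(w_n)$. This proves the inequality.

Now let $\X$ be countable. A randomized learner assigns to each $S\in\Z^n$ a Borel probability measure on the compact metrizable space $\Y^\X$. The learners form a compact convex set in the product of the weak topologies. For each example $v$, the set $\{f:v\notin I(f)\}$ is open. So for each prior, the average risk is affine and lower semicontinuous in the learner. It is also affine in the prior, and the priors form a convex set. Under these conditions Fan's minimax theorem \cite{Fan53} allows the minimum over learners and the supremum over priors to be exchanged. We obtain one learner whose risk is at most $\sup_\pi\E\,\disc(w_n)$ under every finitely supported realizable distribution.

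Any realizable $P$ on the countable set $\Z$ is a limit in total variation of its conditionings on finite subsets of its support, and these are realizable. The risk of a fixed learner is $(n+1)$-Lipschitz in total variation. So the same bound holds under $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
Condition on $S_t$ throughout. Only the finitely many edges whose endpoints both lie in supports of distributions in the prior contribute to the sum, so discard all other edges. Add a point $\bot$ to the set of edges and put $\bar h(\bot)=0$ for all $h$. The partial class still has VC dimension at most $s$.

Transform the next $k$ examples independently, using fresh randomness. An example $v$ becomes the labeled edge $(e,i)$ with probability $\kappa(v,e)$, for each $e$ and $i$ with $e^i=v$. With the remaining probability it becomes $(\bot,0)$. Given $P$, the results are i.i.d.\ from a distribution $D_P$ with
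\[
D_P(e,i)=\kappa(e^i,e)\,P(e^i).
\]
Since $P$ is realizable and finitely supported, its support lies in $I(h)$ for some $h\in\Hc$. Then $\bar h$ is defined and correct on the support of $D_P$. Let $g$ be the output of the rule in Lemma~\ref{lem:oig}, and put $v_e=e^{1-g(e)}$. That lemma gives
\[
\E\sum_e\kappa(v_e,e)\,P(v_e)\le\frac{s}{k+1}.
\]
Given $S_{t+k}$, the function $g$ is independent of $P$. We may therefore replace $P(v_e)$ by $w_{t+k}(v_e)$ inside the expectation. Each term is then at least $\min_{v\in e}\kappa(v,e)w_{t+k}(v)$.
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Examples outside $V$ have weight zero, so $\disc(w)$ is the least weight of a vertex cover of $(V,E)$. Let $C$ be such a cover of least weight. Set $\lambda_v=2\ln\Delta$ on $C$ and $\lambda_v=0$ elsewhere. The first sum in $F$ equals $2\ln\Delta\cdot w(C)$. An edge with an endpoint $v\in C$ contributes at most $\Delta^{-2}\cdot\Delta w(v)$ to the second sum, and $v$ lies in at most $\Delta$ edges. So the second sum is at most $w(C)$. Since $F\ge0$, the first claim follows.

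Now let $\lambda$ be a minimizer. We have
\[
\frac{\partial F}{\partial\lambda_v}=w(v)-\sum_{e\ni v}\mu_e .
\]
This derivative is nonnegative, and it is zero when $\lambda_v>0$. Let $C'$ be the set of vertices at which it is zero. We claim that $C'$ covers every edge $uv\in E$. This is clear if $\lambda_u>0$ or $\lambda_v>0$. Otherwise $\mu_{uv}=\varphi(w(u),w(v))\ge\min\{w(u),w(v)\}$, because $\Delta\ge1$, and so the lighter endpoint is in $C'$. Therefore
\[
\disc(w)\le w(C')=\sum_{v\in C'}\sum_{e\ni v}\mu_e\le2\sum_{e\in E}\mu_e . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on $S_t$. Write $w=w_t$ and $w'=w_{t+k}$, and let $\lambda$ and $\mu$ be as in Lemma~\ref{lem:compare} for $w$. If $w(v)=0$, then $w'(v)=0$. Such vertices and their edges contribute nothing to $F(w,\cdot)$ or $F(w',\cdot)$, and we discard them. For the remaining vertices put $\rho_v=w'(v)/w(v)$, so that $\E\rho_v=1$. For each remaining edge $e\in E$ and each $v\in e$, define
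\[
\kappa(v,e)=\frac12\Bigl(\frac{\mu_e}{w(v)}+\frac1\Delta\Bigr),
\]
and let $\kappa$ be zero otherwise. By Lemma~\ref{lem:compare} and the degree bound, $\kappa$ is a routing.

Let $e=uv$ and $\theta_e=\exp(-\lambda_u-\lambda_v)\le1$. We claim that, for either ordering of the endpoints,
\begin{equation}\label{eq:edge}
\theta_e\,\varphi(w'(u),w'(v))\ \le\ \frac{\mu_e\rho_u}{4}+\mu_e\rho_v+\frac{w'(v)}{\Delta}
\ =\ \frac{\mu_e\rho_u}{4}+2\kappa(v,e)\,w'(v).
\end{equation}
There are three cases, according to which term attains the minimum in $\varphi(w(u),w(v))$. We use $\sqrt{ab}\le a/4+b$.
\begin{itemize}
\item If $\mu_e=\theta_e\sqrt{w(u)w(v)}$, the left side is at most
\[
\theta_e\sqrt{w'(u)w'(v)}=\mu_e\sqrt{\rho_u\rho_v}\le\frac{\mu_e\rho_u}{4}+\mu_e\rho_v .
\]
\item If $\mu_e=\theta_e\Delta w(v)$, the left side is at most $\theta_e\Delta w'(v)=\mu_e\rho_v$.
\item If $\mu_e=\theta_e\Delta w(u)$, the left side is at most
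\[
\theta_e\sqrt{w'(u)w'(v)}\le\theta_e\Bigl(\frac{\Delta w'(u)}{4}+\frac{w'(v)}{\Delta}\Bigr)\le\frac{\mu_e\rho_u}{4}+\frac{w'(v)}{\Delta}.
\]
\end{itemize}
This proves \eqref{eq:edge}. Apply it with $v$ the endpoint that minimizes $\kappa(v,e)w'(v)$, and bound $\rho_u$ by the symmetric quantity $\rho_u+\rho_v$, whose mean is $2$. Summing over edges and using Lemma~\ref{lem:routing}, we get
\[
\E\sum_{e=uv}\theta_e\,\varphi(w'(u),w'(v))\le\frac12\sum_e\mu_e+\frac{2s}{k+1}.
\]
Since $\E w'=w$ and $\Psi(w)=\sum_v\lambda_vw(v)+\sum_e\mu_e$, it follows that
\[
\E\,\Psi(w')\le\E\,F(w',\lambda)\le\Psi(w)-\frac12\sum_e\mu_e+\frac{2s}{k+1}.
\]
Finally, $\sum_e\mu_e\ge\disc(w)/2$ by Lemma~\ref{lem:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $s=0$, the set $\bigcup_{h\in\Hc}I(h)$ is independent. A single classifier is robustly correct on it, so $R_n=0$. Assume $s\ge1$ and fix a prior. Put
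\[
D_t=\E\,\disc(w_t),\qquad L=1+2\ln\Delta,\qquad T=\lceil16L\rceil\le17L .
\]
For $n\ge1$ let $k=\lfloor n/T\rfloor$, so that $k+1>n/T$. Apply Lemma~\ref{lem:step} at the times $n+ik$ for $i=0,\dots,T-1$, take expectations and add. All these times are at most $2n$, and $D_t$ is nonincreasing. With Lemma~\ref{lem:compare}, this gives
\[
0\le\E\,\Psi(w_{n+Tk})\le LD_n-\frac T4D_{2n}+\frac{2sT^2}{n}.
\]
Hence $D_{2n}\le D_n/4+8sT/n$, that is,
\[
2nD_{2n}\le\tfrac12\,nD_n+16sT .
\]
Since $D_1\le1$, induction gives $nD_n\le32sT$ whenever $n$ is a power of two. By monotonicity, $D_n\le64sT/n\le1088\,sL/n$ for all $n\ge1$. The prior was arbitrary, so Theorem~\ref{thm:identity} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Given a randomized learner $A$, let $A'(S)(z)$ be the more likely value of $A(S)(z)$, with ties broken toward $1$. If $A'(S)(z)\ne y$ for some $z\in\U(x)$, then $(x,y)\notin I(A(S))$ with probability at least $1/2$. So the deterministic learner $A'$ has at most twice the risk of $A$. By Theorem~\ref{thm:upper} and Markov's inequality, $M=O(d)$ examples suffice for deterministic realizable learning with error $1/3$ and failure probability $1/3$. Theorem~8 of \cite{MHS19} states that the agnostic robust sample complexity is then $O\bigl((M\log^2(M/\epsilon)+\log(1/\delta))/\epsilon^2\bigr)$.
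\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
The correspondence between classifiers and independent sets holds for any label set, and $\Y^\X$ is still compact. The proofs of Theorem~\ref{thm:identity} and Lemma~\ref{lem:routing} are therefore unchanged. The proofs of Lemmas~\ref{lem:compare} and~\ref{lem:step} and of Theorem~\ref{thm:upper} use $\Delta$ only as a number that is at least one and bounds the degrees of $G$. They do not use that $G$ is bipartite. With $K$ labels the degrees are at most $(K-1)\Delta$.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
(a) Suppose such edges exist. All four endpoints are selected examples of the block, and by property (ii) each edge lies within one cluster. The two clusters are different, since otherwise $e^0$ and $e'^{\,1}$ would be two distinct examples selected in the same cluster by one $\omega$. Let $e$ lie in cluster $i$ and $e'$ in cluster $j$. The instance of $e^y$ has the form $x_i(y,a)$, and we let $\alpha_y$ be the coordinate of $a$ with index $j$. Likewise, the instance of $e'^{\,y'}$ has the form $x_j(y',a')$, and we let $\beta_{y'}$ be the coordinate of $a'$ with index $i$. By \eqref{eq:box},
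\[
\alpha_y\oplus\beta_{y'}=yy'\qquad\text{for all }y,y'\in\{0,1\}.
\]
Adding the four equations modulo two gives $0=1$.

(b) Replace $y_j$ by $y_j\oplus1$, and replace $b_{ji}$ by $b_{ji}\oplus y_i$ for each $i\ne j$. For the pair $\{i,j\}$ both sides of \eqref{eq:box} change by $y_i$, and the other pairs are unaffected. So this map is an involution of $\Omega_m$. The example selected in a cluster $i\ne j$ depends only on $y_i$ and $(b_{il})_{l\ne i}$, which do not change.
\end{proof}

The next lemma is used for both lower bounds.

\begin{lemma}\label{lem:unseen}
Take finitely many disjoint blocks, and draw $\omega$ uniformly and independently for each block. Let $P$ put a fixed mass $q_c$ on the example selected in each cluster $c$ of these blocks, and any remaining mass on a fixed example outside them. Then every learner satisfies
\[
\E\,\err_P(A(S))\ge\frac12\sum_cq_c(1-q_c)^n,\qquad S\sim P^n .
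\]
\end{lemma}

\begin{proof}
Generate $S$ by first drawing which cluster, if any, each of its terms comes from. These draws are independent of the arrays $\omega$. They avoid cluster $c$ with probability $(1-q_c)^n$. Condition on such draws. The involution of Lemma~\ref{lem:block}(b) for cluster $c$ preserves both the uniform distribution and $S$, and it flips the label $y_c$ selected in $c$. Thus $y_c$ is uniform given $S$, and $A(S)(z_c)\ne y_c$ with probability $1/2$. By property (i), on this event $A(S)$ is not robustly correct on the example selected in $c$, which has mass $q_c$. Now sum over $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By Example~\ref{ex:norm} or Example~\ref{ex:stars}, there is a cluster system made of disjoint blocks, one of each order $m\ge1$. Let
\[
\Hc=\{f_{J_\omega}: m\ge1,\ \omega\in\Omega_m\}.
\]
Both endpoints of a shattered edge are selected examples, so by (ii) the edge lies in one cluster. Two edges in different blocks are not shattered, because each $I(h)$ lies within one block. Two edges in the same block are not shattered, by Lemma~\ref{lem:block}(a). The two selected examples of the block of order one conflict by (i), and this edge is shattered. Hence $s(\Hc,\U)=1$.

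Apply Lemma~\ref{lem:unseen} to the block of order $m$ with $q_c=1/m$. All the resulting distributions are realizable, so $R_n\ge\frac12(1-1/m)^n$. Letting $m\to\infty$ gives $R_n\ge1/2$. A uniformly random constant classifier has risk exactly $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Form $s$ disjoint blocks of order $m$, and fix an example $v_0$ in one further cluster. Let $\Hc$ consist of the classifiers $f_J$ with $J=\{v_0\}\cup J_{\omega_1}\cup\dots\cup J_{\omega_s}$, where $\omega_l\in\Omega_m$ refers to block $l$.

Each edge of a shattered family lies in one cluster. That cluster belongs to a block, since $v_0$ is the only example ever selected in its own cluster. By Lemma~\ref{lem:block}(a), each block contains at most one edge of the family. Conversely, Lemma~\ref{lem:block}(b) and property (i) give in each block an edge both of whose endpoints can be selected. These $s$ edges are shattered, because the $\omega_l$ are chosen freely. So the dimension is exactly $s$.

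Give mass $1/(n+1)$ to each of $N=\min\{sm,n+1\}$ clusters of the blocks, and the remaining mass to $v_0$. Since $(1-\frac1{n+1})^n\ge\exp(-1)$, Lemma~\ref{lem:unseen} gives
\[
R_n\ge\frac{\exp(-1)}{2}\cdot\frac{N}{n+1}\ge\frac{\exp(-1)}{4}\min\Bigl\{1,\frac{sm}{n}\Bigr\}\ge\frac1{11}\min\Bigl\{1,\frac{sm}{n}\Bigr\}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\Delta\ge3$, let $m=\lfloor\log_2(\Delta-1)\rfloor\ge1$ and take $sm+1$ stars with $2^m$ leaves each. The overlap is $2^m+1\le\Delta$. Since $\Delta\le2^{m+1}$, we have $1+2\ln\Delta\le1+2(m+1)\ln2\le4m$. Proposition~\ref{prop:product} gives the claim.

For $\Delta\le2$, take $\X=\{0,\dots,s\}$, $\U(x)=\{x\}$, and all classifiers with $h(0)=0$. The dimension is $s$. Draw $h$ uniformly, give mass $1/(n+1)$ to each of $\min\{s,n+1\}$ nonzero points, and give the remaining mass to $0$. The label of an unseen nonzero point is uniform, so the computation above gives $R_n\ge\frac1{11}\min\{1,s/n\}$. It remains to note that $1+2\ln\Delta\le4$.
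\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
The overlap is the size of a Hamming ball of radius $2r$, which is at most $(3p/(2r))^{2r}$. Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let $m=\lfloor r\log_2(p/r)\rfloor$, so that $5\le m\le p-1$. Then $sm+1\le sp\le\exp(p/8)$ and $2^m\le(p/r)^r$. Now apply Proposition~\ref{prop:product} to Example~\ref{ex:hamming}.
\end{proof}

\section{Verification of the Examples}\label{app:examples}

\paragraph{Example~\ref{ex:stars}.}
Properties (i) and (ii) are clear, with $z_c$ the center of star $c$. For (iii), suppose $(x,y)\in J$. Give $x$ and the center of its star the label $y$, and give the other leaves of that star the label $1-y$. In each star not used by $J$, label the center $0$ and the leaves $1$. Every star now contains both labels, so the classifier is not constant on the perturbation set of any center. A leaf agrees with its center exactly when it is an instance of $J$. Hence $I(f_J)=J$.

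\paragraph{Example~\ref{ex:norm}.}
Fix a unit vector $u$. For $c=1,2,\dots$, let $A_c$ be a finite subset of $\{tu:5c\le t\le5c+1\}$, and let $z_c=5cu$. Property (i) is clear. Property (ii) holds because different clusters are at distance at least $4$.

For (iii), set $f_J=y$ on $\U(x)$ for each $(x,y)\in J$. Elsewhere, let $f_J(z)=1$ exactly when the first coordinate of $z$ is rational. Suppose $x'$ is not an instance of $J$. The ball $\U(x')$ is connected and is not contained in any other unit ball. So it is not covered by the finitely many disjoint closed balls of $J$. As $\U(x')$ is the closure of its interior, it contains a nonempty open set outside these balls, and $f_J$ takes both values there. Hence $I(f_J)=J$.

\paragraph{Example~\ref{ex:hamming}.}
Choose a maximal set of centers $z_c$ at pairwise distance at least $4r+5$. We have $4r+4\le p/4$, and by Hoeffding's inequality a ball of radius $p/4$ has at most $2^p\exp(-p/8)$ points. So there are at least $\exp(p/8)$ centers. Let $A_c=\U(z_c)$, which has at least $\binom pr\ge(p/r)^r$ points. Property (i) is clear. Points in different clusters are at distance at least $2r+5$, which gives (ii).

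For (iii), for each $(x,y)\in J$ give the label $y$ to the points within distance $r$ of $x$, and the label $1-y$ to the points at distance exactly $r+1$. Label every other point by the parity of its bits. Let $x'$ be a point that is not an instance of $J$. We show that $f_J$ is not constant on $\U(x')$.

Suppose first that $x'$ is within distance $2r$ of an instance $x$ of $J$. Then $\U(x')$ meets $\U(x)$. It also contains a point outside $\U(x)$, obtained from $x'$ by flipping $r$ coordinates on which $x$ and $x'$ agree. Since $\U(x')$ is connected in the cube, it contains points at distances $r$ and $r+1$ from $x$, and their labels differ.

Otherwise $x'$ is at distance at least $2r+1\ge r+2$ from every instance of $J$. At most one instance is at distance exactly $r+2$. If there is one, flip a coordinate of $x'$ on which the two agree. If there is none, flip any coordinate. The resulting neighbor is also at distance at least $r+2$ from every instance. Both it and $x'$ are labeled by parity, so their labels differ. Hence $I(f_J)=J$.

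\begin{thebibliography}{99}\small

\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{AHM22} I.~Attias, S.~Hanneke and Y.~Mansour. A characterization of semi-supervised adversarially robust PAC learnability. In \emph{NeurIPS}, 2022. arXiv:2202.05420.

\bibitem{AKM22} I.~Attias, A.~Kontorovich and Y.~Mansour. Improved generalization bounds for adversarially robust learning. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{BD10} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira and J.~W.~Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79, 2010.

\bibitem{BCM19} A.~N.~Bhagoji, D.~Cullina and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}, 2019.

\bibitem{BCDMY22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.

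\bibitem{CKKSV24} G.~Chandrasekaran, A.~R.~Klivans, V.~Kontonis, K.~Stavropoulos and A.~Vasilyan. Efficient discrepancy testing for learning with distribution shift. In \emph{NeurIPS}, 2024.

\bibitem{CHSH69} J.~F.~Clauser, M.~A.~Horne, A.~Shimony and R.~A.~Holt. Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 23, 1969.

\bibitem{CBM18} D.~Cullina, A.~N.~Bhagoji and P.~Mittal. PAC-learning in the presence of adversaries. In \emph{NeurIPS}, 2018.

\bibitem{Cut13} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.

\bibitem{Fan53} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.

\bibitem{HS26} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{HLW94} D.~Haussler, N.~Littlestone and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

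\bibitem{MMR09} Y.~Mansour, M.~Mohri and A.~Rostamizadeh. Domain adaptation: learning bounds and algorithms. In \emph{COLT}, 2009.

\bibitem{Mon26} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem{MHS19} O.~Montasser, S.~Hanneke and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem{MHS22} O.~Montasser, S.~Hanneke and N.~Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. In \emph{NeurIPS}, 2022.

\bibitem{MHS22t} O.~Montasser, S.~Hanneke and N.~Srebro. Transductive robust learning guarantees. In \emph{AISTATS}, 2022.

\bibitem{PR94} S.~Popescu and D.~Rohrlich. Quantum nonlocality as an axiom. \emph{Foundations of Physics}, 24, 1994.

\bibitem{PJ20} M.~S.~Pydi and V.~Jog. Adversarial risk via optimal transport and optimal couplings. In \emph{ICML}, 2020.

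\bibitem{ZLWJ20} Y.~Zhang, M.~Long, J.~Wang and M.~I.~Jordan. On localized discrepancy for domain adaptation. arXiv:2008.06242, 2020.

\end{thebibliography}

\end{document}
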